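# When Less Is Enough: Which Ratings Make Binarization Lossless?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal comparison data are often obtained by subtracting one rating from another. Xu, Zhang and Wang (2025) showed that binarization improves the counting algorithm under a model with an arbitrary link function and an arbitrary pattern function. We ask which of these models can be produced by ratings. We first find all families of independent ratings whose nonzero differences have sign independent of magnitude. They are the solutions of a common Hankel equation, and their winning odds always follow the Bradley–Terry–Luce model. If ties are discarded, a fixed scale accommodates any number of items. If ties are excluded, $n$ items of distinct strengths require $2^n-3$ ordinal levels, and exactly $2^{n-1}$ rating systems attain this bound. Dependent ratings allow other links, and need only $n+1$ levels when the strengths are close. Even they cannot produce or approximate the Thurstone–Mosteller link on a long, finely spaced list of items.

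## 1 Introduction

Paired comparisons are used to rank teams, products and the outputs of language models. Typically, $n$ items have preference parameters $\boldsymbol\theta=(\theta_1,\ldots,\theta_n)$, and the law of a comparison between items $i$ and $j$ depends on $\gamma_{ij}=\theta_i-\theta_j$. For binary outcomes, the standard choices are the logistic Bradley–Terry–Luce (BTL) model (Bradley and Terry, 1952) and the normal Thurstone–Mosteller (TM) model (Thurstone, 1927).

One line of work extends these models to graded outcomes (Agresti, 1992; Han et al., 2022). Xu et al. (2025) proposed a family in which a link function governs the sign of the outcome and a pattern function governs its magnitude. Within this family, they proved that counting signs recovers the ranking at a faster exponential rate than adding the ordinal outcomes. All three datasets that motivate their model are built from differences of scores, and their MovieLens application uses rating differences with the zeros removed.

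A second line of work derives comparison models from scores. Independent binary ratings give BTL odds once ties are removed (Rasch, 1960). Chen et al. (2026) recently obtained Luce-type models from independent binary and geometric ratings, and quantified the information lost when ratings are replaced by rankings. For continuous scores, the logit model has been characterized through choices among three items (Yellott, 1977) and linked to independence between the winner and the winning score (Resnick and Roy, 1990). These results do not concern the winning *margin*, on which the case for binarization rests.

Consider three movies, rated independently on a three-point scale with frequencies $12{:}4{:}3$, $2{:}2{:}1$ and $3{:}6{:}2$ from lowest to highest. The second beats the first with odds $2$, whether the margin is one point or two. The third beats the second with odds $4/3$, again at both margins. It turns out that the third also beats the first with the same odds at both margins, and that these odds are $2\times4/3$. We show that both facts are forced. The example leads to our question: *which link functions, patterns and numbers of levels can arise from ratings?*

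Our contributions are as follows.

1. We characterize all independent ratings for which binarization is lossless. It suffices to check $n-1$ pairs, and the winning odds are necessarily BTL. This extends the Rasch construction to every finite scale.
2. We determine the links, preference vectors and numbers of levels for which independent ratings can generate the model of Xu et al. (2025). In their main setting, which has no ties, the sharp threshold is $K=2^n-3$ levels. We find every extremal rating system.
3. We show that dependence allows other links and can remove the exponential threshold. It leaves a spectral obstruction, which excludes the TM link. As a consequence, the TM model is not a special case of the aspect model of Restle (1961) and Tversky (1972).

Section 2 introduces the framework and gives the characterization. Sections 3 and 4 treat independent and dependent ratings. Section 5 presents exact examples, and Section 6 concludes. Proofs and a consequence for ranking recovery are in the supplementary materials.

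**Notation and Definitions.** Let $[K]=\{1,\ldots,K\}$, $\Upsilon(K)=\{\pm1,\ldots,\pm K\}$ and $x_+=\max(x,0)$. We write $\mathbb I(\cdot)$ for the indicator and $\Phi$ for the standard normal distribution function. Throughout, $\theta_1,\ldots,\theta_n$ are distinct.

## 2 Proposed Framework

### 2.1 Ordinal Comparison Model

We first recall the model of Xu et al. (2025). A *link* $\phi$ is an odd, strictly increasing function. A *pattern* $\psi_\gamma(k)$ is even in $\gamma$ and in $k$. The law $G(\phi,\psi_\gamma,\gamma,K)$ is given by
$$
\mathbb P(Y=k)\propto\exp\{\phi(\operatorname{sign}(k)\gamma)+\psi_\gamma(k)\},\qquad k\in\Upsilon(K).
$$
As in their Theorem 7, $\psi_\gamma$ may equal $-\infty$ at some levels. We call the pattern *full* if it is finite everywhere.

Under this law, the sign of $Y$ has odds $e^{2\phi(\gamma)}$ and is independent of $|Y|$. We write $X_\gamma$ for a variable distributed as $|Y|$. The *model* $(\phi,\psi,\boldsymbol\theta,K)$ assigns the law $G(\phi,\psi_{\gamma_{ij}},\gamma_{ij},K)$ to each pair $(i,j)$.

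### 2.2 Rating Vectors

**Definition 1 (Rating Vector).** A rating vector is a bounded, integer-valued random vector $(R_1,\ldots,R_n)$ with $\mathbb P(R_i\ne R_j)>0$ for $i\ne j$. It is *tie-free* if these probabilities equal one. It *generates* a model if, for every pair, the law of $R_i-R_j$ given $R_i\neq R_j$ is the one assigned by the model. A class of ratings *approximates* a model if these conditional laws converge to those of the model along a sequence in the class with all $|R_i-R_j|\le K$.

Only differences enter the definition. Our results for independent ratings therefore also cover a user who adds a personal offset to otherwise independent ratings.

### 2.3 Lossless Binarization

**Definition 2 (Lossless Pair).** The pair $(i,j)$ is *lossless with odds* $r\in(0,\infty)$ if
$$
\mathbb P(R_i-R_j=k)=r\,\mathbb P(R_i-R_j=-k)\quad\text{for all }k\ge1.
$$

This is weighted symmetry of the difference in the sense of Wolfe (1974). It makes the sign sufficient for distinguishing $R_i-R_j$ from $R_j-R_i$. Every pair is lossless when the ratings generate a model.

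**Theorem 1 (Structure).** *Let the ratings be independent with mass functions $a_1,\ldots,a_n$. Shift them so that the smallest and largest values in use are $0$ and $m$. The following are equivalent.*

*(1) Every pair is lossless.*

*(2) Some item $o$ has $a_o(0)a_o(m)>0$, and every pair containing $o$ is lossless.*

*(3) There are weights $w_i>0$ and a real sequence $(v_k)_{k\geq1}$, with $v_k=0$ for $k>m$, such that*
$$
a_i(k)=w_i\sum_{x\ge0}v_{k+x}\,a_i(x)\qquad\text{for all }k\ge1,\ i\in[n].\tag{1}
$$
*In this case the pair $(i,j)$ has odds $w_i/w_j$.*

*Moreover, for Lebesgue-almost every law $a$ on $\{0,\ldots,m\}$ and every $r$ sufficiently close to $1$, exactly one law on this scale is lossless with odds $r$ against $a$.*

Theorem 1 shows that losslessness is transitive among items that use both ends of the scale. It also shows that BTL odds follow from losslessness alone, without any assumption of a link or of latent preferences. Lossless families are nevertheless plentiful, since one passes through almost every rating histogram. The case $m=1$ is the Rasch model.

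When $v$ is a mass function, (1) describes the non-increasing Lindley equation of queueing theory (Vlasiou, 2007).

**Lemma 1.** *Let $V$ take values in $[m]$, and let $\xi\sim\mathrm{Bernoulli}(w)$ with $0<w<1$. The equation*
$$
R\overset{d}{=}\xi\,(V-R)_+,
$$
*with independent variables on the right, has a solution on $\{0,\ldots,m\}$. Its mass function is positive at $0$ and satisfies (1) with weight $w$ and $v_k=\mathbb P(V=k)$.*

## 3 Can Independent Ratings Generate the Model?

The answer involves two conditions.

**(C1) BTL odds.** There are $w_i>0$ with $e^{2\phi(\gamma_{ij})}=w_i/w_j$. Equivalently, $\phi(\gamma_{ij})+\phi(\gamma_{jl})=\phi(\gamma_{il})$ for all $i,j,l$.

**(C2) Distinct gaps.** The numbers $|\gamma_{ij}|$, $i<j$, are all different.

A monotone additive function is linear, so only linear links satisfy (C1) for every $\boldsymbol\theta$. Condition (C2) holds for almost every $\boldsymbol\theta$.

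### 3.1 Ratings with Ties Discarded

**Theorem 2.** *Let $n\ge3$ and $K\ge2$. Independent ratings generate $(\phi,\psi,\boldsymbol\theta,K)$ for some full pattern $\psi$ if and only if (C1) and (C2) hold. For every such pattern, $X_{\gamma_{ij}}$ and $X_{\gamma_{il}}$ have different laws whenever $i,j,l$ are distinct.*

Theorem 2 excludes equally spaced preferences and patterns that do not depend on $\gamma$. Both appear in the simulations of Xu et al. (2025). The next result shows which of these restrictions survive approximation.

**Theorem 3 (Approximation).** *Let $n\ge3$ and let $\psi$ be full.*

*(1) If independent ratings approximate the model, then (C1) holds.*

*(2) If (C1) holds and all $X_{\gamma_{ij}}$ have the same law, then independent ratings approximate the model.*

*(3) If $n\ge4$ and the $\theta_i$ are equally spaced, the condition in (2) is also necessary.*

Thus the BTL requirement is stable under approximation. For four or more equally spaced items, the limits of independent ratings with full patterns are exactly the BTL models with a common pattern.

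### 3.2 Ratings without Ties

The main model of Xu et al. (2025) has no ties. Independent tie-free ratings must have disjoint supports, which by itself requires only $n$ points on the scale. Losslessness requires exponentially many.

**Theorem 4 (Sharp Number of Levels).** *Let $n\ge2$. Independent tie-free ratings generate $(\phi,\psi,\boldsymbol\theta,K)$ for some pattern $\psi$ if and only if (C1) and (C2) hold and*
$$
K\ge2^n-3.
$$
*When (C1) and (C2) hold and $K=2^n-3$, there are exactly $2^{n-1}$ such rating laws, up to a common shift.*

The extremal ratings come from a recursion modeled on the reflected binary code. A single item receives the rating $0$. Given $n\ge2$ distinct weights, proceed as follows.

1. Choose the item of smallest or of largest weight and call it item 1. Rescale the weights so that $w_1=1$.
2. Construct ratings $R_2',\ldots,R_n'$ for the weights $|w_j-1/w_j|$.
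3. Draw independent signs $\epsilon_j$ with $\mathbb P(\epsilon_j=1)=w_j/(1+w_j)$, and set
$$
R_1=0,\qquad R_j=\epsilon_j\,(2^{n-2}+R_j')\quad(j\ge2).\tag{2}
$$

The construction uses a scale of $2^n-1$ points. By Theorem 4, a five-star scale accommodates only two items without ties. For $n\ge3$, the proof also shows that different pairs have different largest margins, so the pattern cannot be full.

## 4 Dependent Ratings Analysis

We now allow arbitrary dependence among the ratings of one user. The question of which links are possible then reduces to binary ratings.

**Theorem 5.** *For a link $\phi$ and a vector $\boldsymbol\theta$, the following are equivalent.*

*(1) Some ratings generate $(\phi,\psi,\boldsymbol\theta,K)$ for some $K$ and $\psi$.*

*(2) There is a random set $\mathcal A\subseteq[n]$ such that, for all $i\neq j$,*
$$
\mathbb P(i\in\mathcal A,\,j\notin\mathcal A)=e^{2\phi(\gamma_{ij})}\,\mathbb P(j\in\mathcal A,\,i\notin\mathcal A)>0.
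$$

*(3) For every $K$ and every pattern not depending on $\gamma$, some ratings generate the model.*

*If $Z,Z'$ are independent standard normal variables, these conditions hold for every $\boldsymbol\theta$ under the nonlinear link*
$$
\phi(\gamma)=\frac12\log\frac{\mathbb E(\gamma+Z-Z')_+}{\mathbb E(-\gamma+Z-Z')_+}.
$$

Condition (2) is Restle's (1961) model, the binary case of elimination by aspects (Tversky, 1972). Theorem 5 shows that BTL odds are no longer forced. The exponential threshold also disappears when the preferences are close.

**Theorem 6.** *Let $n\ge2$, $K\ge n+1$ and $0<\phi'(0)<\infty$. There are a full pattern $\psi$ and $\varepsilon>0$ such that tie-free ratings on $\{0,\ldots,K\}$ generate $(\phi,\psi,\boldsymbol\theta,K)$ whenever $\max_{i,j}|\gamma_{ij}|<\varepsilon$.*

Hence no such link, including the TM link, meets a local obstruction. There is, however, a global one. Put $t(\gamma)=\tanh\phi(\gamma)$ and
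$$
D_c(\gamma)=\frac{\sinh(c\gamma)}{c\,t(\gamma)},
$$
extended by continuity to $c=0$ and to $\gamma=0$.

**Theorem 7 (Spectral Obstruction).** *Let $\phi\in C^3(\mathbb R)$ be a link with $\phi'(0)>0$.*

*(1) Suppose there are arbitrarily small $h>0$ such that, for every $n$, ratings approximate the model with $\theta_i=ih$ for some $K$ and $\psi$. Then $D_c''-c^2D_c$ is a positive definite function for some $c\in\mathbb R$.*

*(2) The TM link $\phi=\frac12\log\{\Phi/(1-\Phi)\}$ violates this condition. Consequently, for every sufficiently small $h$ there is $n_0(h)$ such that no ratings generate or approximate the TM model with $\theta_i=ih$ and $n\ge n_0(h)$, whatever $K$ and $\psi$ are.*

For the BTL link $\phi(\gamma)=\gamma/2$, the function in (1) vanishes at $c=1/2$. The TM model is itself defined by differences of scores, yet no rating system reproduces its odds at every margin. By Theorem 5, its winning probabilities on such a list also have no representation by aspects.

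The proof begins by writing $t(\gamma_{ij})$ as a utility difference divided by an $\ell_1$ distance. This representation is familiar from moderate utility models (He and Natenzon, 2024; Shubatt and Yang, 2024). The additional step is a fixed-point argument that reduces the unknown utility to a linear or exponential function.

## 5 Numerical Examples

We give two examples in exact arithmetic.

**Scenario I.** The three movies of Section 1 satisfy (1) with $v_1=v_2=1$ and $\boldsymbol w=(1/4,1/2,2/3)$. The unnormalized masses of their differences are as follows.

| Difference | $+1$ | $-1$ | $+2$ | $-2$ | Odds |
|---|---|---|---|---|---|
| $R_2-R_1$ | 28 | 14 | 12 | 6 | $2$ |
| $R_3-R_2$ | 16 | 12 | 4 | 3 | $4/3$ |
| $R_3-R_1$ | 80 | 30 | 24 | 9 | $8/3$ |

The ratios of small to large margins are $7/3$, $4$ and $10/3$. They differ, as Theorem 2 requires.

**Scenario II.** Apply (2) to $\boldsymbol w=(1,2,3)$, choosing the smallest weight at each step. Then $R_1=0$, $R_2$ takes the values $(-2,2)$ with masses $(1,2)/3$, and $R_3$ takes the values $(-3,-1,1,3)$ with masses $(16,9,27,48)/100$. The difference $R_3-R_2$ has masses $(105,27,48)/300$ at $(1,3,5)$ and $(70,18,32)/300$ at $(-1,-3,-5)$. Its odds are $3/2$ at every margin, and the largest margin is $5=2^3-3$.

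## 6 Summary

We have determined when differences of independent ratings can be binarized without loss. Such ratings solve a common Hankel equation and have BTL odds. Without ties, $n$ items of distinct strengths need $2^n-3$ levels. Dependent ratings allow exactly the odds of Restle's model, and these do not include the TM odds on long, finely spaced lists. In the dependent case, we have no explicit list of all admissible links and no numerical bound on $n_0(h)$, and our tie-free construction covers only close preferences.

---

# Supplementary Materials

We first fix notation. Let $p_{ij}(k)=\mathbb P(R_i-R_j=k)$, and let $\min R_i$ and $\max R_i$ denote the ends of the support of $R_i$. For ratings on $\{0,\ldots,m\}$, put
$$
A_i(z)=\sum_x a_i(x)z^x,\qquad A_i^*(z)=z^mA_i(1/z).
$$
Independence gives
$$
A_i^*(z)A_j(z)=\sum_{k=-m}^m p_{ij}(k)z^{m-k}.\tag{A1}
$$
We write $\equiv$ for congruence of power series modulo $z^m$, and recall that a series with nonzero constant term is invertible. By (A1), an independent pair is lossless with odds $r$ if and only if
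$$
A_i^*A_j\equiv r\,A_j^*A_i.\tag{A2}
$$

## A.1 Additional Discussions

The full-ranking result of Xu et al. (2025, Theorem 6) is proved using independence across pairs. That independence is not available when one user rates many items. Their conclusion nevertheless extends to this setting.

Let $L$ users supply i.i.d. rating vectors that generate a model in which every $X_{\gamma_{ij}}$ is non-degenerate. Define
$$
W_{ij}=\sum_{l=1}^L\big(R_i^{(l)}-R_j^{(l)}\big),\qquad \widetilde W_{ij}=\sum_{l=1}^L\operatorname{sign}\big(R_i^{(l)}-R_j^{(l)}\big).
$$
Let $\tau$ be the proportion of pairs that are tied or misordered by the win counts $S_i=\sum_{j\ne i}\mathbb I(W_{ij}>0)$. Define $\widetilde\tau$ likewise from $\widetilde W$. We claim that $\mathbb E\widetilde\tau/\mathbb E\tau\to0$ as $L\to\infty$.

If every $\widetilde W_{ij}$ has the correct sign, then $\widetilde\tau=0$. Since $W_{ij}$ is a difference of total ratings, $W_{ij}\le0$ implies $S_i\le S_j$. Therefore
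$$
\frac{\mathbb E\widetilde\tau}{\mathbb E\tau}\le\binom n2\max_{\gamma_{ij}>0}\frac{\mathbb P(\widetilde W_{ij}\le0)}{\mathbb P(W_{ij}\le0)}.
$$
Theorem 4 of Xu et al. (2025) states that each ratio on the right tends to zero for i.i.d. draws from $G$ with non-degenerate magnitude, each observed independently with probability $p$. Taking $p=\mathbb P(R_i\ne R_j)$ proves the claim.

## A.2 Proof of Theorems

**Proof of Theorem 1.** *(1) implies (2).* The difference of a lossless pair has symmetric support. Hence $\max R_i-\min R_j=\max R_j-\min R_i$, and all supports have the same midpoint. A widest support therefore contains both $0$ and $m$.

*(2) implies (3).* Let $w_o=1$, and let $w_i$ be the odds of $(i,o)$. Since $A_o$ is invertible, we can define $v_1,\ldots,v_m$ by
$$
T=A_o^*/A_o\equiv\sum_{k=1}^m v_kz^{m-k}.
$$
By (A2), $A_i^*\equiv w_iTA_i$ for every $i$. Comparing the coefficients of $z^{m-k}$ gives equation (1) for $k\in[m]$. For $k>m$, both sides vanish.

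*(3) implies (1).* For $k\ge1$,
$$
p_{ij}(k)=\sum_y a_j(y)a_i(k+y)=w_i\,q_{ij}(k),\qquad q_{ij}(k)=\sum_{x,y}v_{k+x+y}\,a_i(x)a_j(y).\tag{A3}
$$
Since $q_{ij}=q_{ji}$, we also have $p_{ij}(-k)=w_jq_{ij}(k)$. The pair is thus lossless with odds $w_i/w_j$.

*The final assertion.* Suppose that $a$ is strictly positive and that $A$ and $A^*$ are coprime. This holds for almost every $a$, because their resultant is a homogeneous polynomial in $a$ that does not vanish at $A=2+z^m$.

By (A2), the required law has a generating polynomial $B$ of degree at most $m$ with
$$
B^*A\equiv rA^*B,\qquad B(1)=1.
$$
These are $m+1$ linear equations in $m+1$ unknowns.

Take $r=1$ and let $B$ satisfy the congruence. The polynomial $N=B^*A-A^*B$ is divisible by $z^m$ and satisfies $z^{2m}N(1/z)=-N(z)$, so $N=0$. Coprimality then makes $B$ a scalar multiple of $A$. The system is therefore nonsingular at $r=1$, with solution $A$. For $r$ near $1$ it remains nonsingular, and its solution has positive coefficients. ∎

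**Proof of Theorem 2.** *Step 1. Sufficiency.* Rescale the weights in (C1) to lie in $(0,1)$. Take independent ratings from Lemma 1 with these weights and with $V$ uniform on $[K]$. By (A3), the pair $(i,j)$ is lossless with odds $w_i/w_j$, and
$$
q_{ij}(k)\ge v_ka_i(0)a_j(0)>0\qquad(k\in[K]).
$$
Set $\psi_{\pm\gamma_{ij}}(\pm k)=\log q_{ij}(k)$, and set $\psi_\gamma=0$ for all other $\gamma$. This is consistent by (C2), and the ratings generate the resulting model.

*Step 2. Pairs with a common item.* Suppose that independent ratings generate a model with a full pattern. Lemma A1 applies and gives (C1). In its notation,
$$
H_{ij}(z)=H_{ji}(z)=\sum_{k=1}^K e^{\psi_{\gamma_{ij}}(k)-\psi_{\gamma_{ij}}(K)}z^{K-k}.\tag{A4}
$$
Two pairs thus have the same magnitude law exactly when their polynomials agree.

Suppose that $H_{ij}=H_{il}$ for distinct $i,j,l$. Then also $H_{ji}=H_{li}$. Cancelling invertible factors in Lemma A1 gives
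$$
\frac{a_j(x)}{a_j(0)}=\frac{a_l(x)}{a_l(0)}\quad\text{and}\quad\frac{a_j(x)}{a_j(K)}=\frac{a_l(x)}{a_l(K)}\qquad(0<x<K).
$$
The weights $a_j(K)/a_j(0)$ and $a_l(K)/a_l(0)$ differ because $\theta_j\ne\theta_l$. Hence $a_j(x)=a_l(x)=0$ for $0<x<K$. Then $|R_j-R_l|\in\{0,K\}$, which contradicts fullness since $K\ge2$.

*Step 3. Distinct gaps.* Suppose that $\gamma_{ij}=\gamma_{i'j'}>0$ for two different pairs. By Step 2, the four items are distinct. We also have $\gamma_{ii'}=\gamma_{jj'}$, so Lemma A1 and (A4) give
$$
H_{ij}^2\equiv H_{ij}H_{i'j'}\equiv H_{ii'}H_{jj'}\equiv H_{ii'}^2.
$$
The sum $H_{ij}+H_{ii'}$ has constant term $2$ and is invertible. Hence $H_{ij}=H_{ii'}$, contradicting Step 2. ∎

**Proof of Theorem 3.** Since the pattern is full, Lemma A1 applies to all sufficiently late members of an approximating sequence.

*(1)* The ratios $p_{ij}(K)/p_{ij}(-K)$ have product one around every triangle, and they converge to $e^{2\phi(\gamma_{ij})}$. This gives (C1).

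*(2)* Let $R_i=\xi_iX_i$, where all variables are independent, $\xi_i\sim\mathrm{Bernoulli}(\varepsilon w_i)$, and each $X_i$ has the common magnitude law. For $k\in[K]$,
$$
p_{ij}(k)=\varepsilon w_i\,\mathbb P(X_1=k)+O(\varepsilon^2).
$$
The conditional laws therefore converge to the model as $\varepsilon\to0$.

*(3)* Label the items in increasing order of $\theta_i$. The polynomials $H_{ij}$ converge to the right side of (A4), which depends only on $|i-j|$. Call the limit $H_{|i-j|}$. For $3\le s\le n-1$, applying Lemma A1 to the items $1,2,s,s+1$ and passing to the limit gives
$$
H_1^2\equiv H_{s-1}^2\equiv H_sH_{s-2}.
$$
The first congruence yields $H_1=\cdots=H_{n-2}$. The second, with $s=n-1$, then yields $H_{n-1}=H_1$. ∎

**Proof of Theorem 4.** *Step 1. Construction.* We show by induction that (2) gives independent tie-free ratings with $|R_i|\le2^{n-1}-1$, and that each pair is lossless with odds $w_i/w_j$.

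The case $n=1$ is trivial. For $n\ge2$, the numbers $u_j=w_j-1/w_j$, $j\ge2$, are distinct and have a common sign. By induction, the variables $M_j=2^{n-2}+R_j'$ lie in $[2^{n-1}-1]$, are tie-free, and are lossless with odds $u_i/u_j$. The $R_j$ are then tie-free and obey the bound. Pairs containing item 1 are lossless with the right odds by construction, and Lemma A2 covers the other pairs.

If a difference could equal $2^n-2$, losslessness would allow the opposite value too. Both items would then use both ends of the scale and could tie. Hence all differences are at most $2^n-3$ in absolute value. Under (C2), set
$$
\psi_{\pm\gamma_{ij}}(\pm k)=\log\mathbb P(|R_i-R_j|=k).
$$
This proves sufficiency.

*Step 2. An ultrametric inequality.* Suppose that independent tie-free ratings generate the model. Theorem 1 gives (C1), with distinct weights, and its proof shows that the support of $R_i$ has ends $m/2\pm\rho_i$ for some $\rho_i\geq0$. The maxima are distinct integers. We may therefore label the items so that $\rho_1<\cdots<\rho_n$, with integer differences.

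Let $\delta_{ij}$ be the smallest possible value of $|R_i-R_j|$. Comparing maxima gives
$$
1\le\delta_{ij}\le|\rho_i-\rho_j|.
$$
Consider the rational functions $F_i=A_i^*/(w_iA_i)$. By (A1), (A3) and $p_{ij}(0)=0$,
$$
F_i-F_j=\frac{(w_j^2-w_i^2)\sum_{k\ge1}q_{ij}(k)z^{m+k}}{w_iw_jA_iA_j}.
$$
At $z=0$, the numerator vanishes to order $m+\delta_{ij}$ and the denominator to order $m-\rho_i-\rho_j$. Thus $F_i-F_j$ vanishes to order exactly
$$
\nu_{ij}=\rho_i+\rho_j+\delta_{ij}.
$$
The order of a sum is at least the smaller order of its terms. For $i\le n-2$, it follows that
$$
2\rho_{i+1}\ge\nu_{i,i+1}\ge\min(\nu_{in},\nu_{i+1,n})\ge\rho_i+\rho_n+1.
$$
With $g_i=\rho_n-\rho_i$, this reads
$$
g_i+1\ge2(g_{i+1}+1).\tag{A5}
$$
It also holds for $i=n-1$, since $g_{n-1}\ge1$ and $g_n=0$.

*Step 3. Necessity.* The largest margin of the pair $(i,j)$ is $\rho_i+\rho_j$. By (A5),
$$
K\ge\rho_n+\rho_{n-1}=2\rho_1+2g_1-g_{n-1}\ge2^{n-1}(g_{n-1}+1)-2-g_{n-1}\ge2^n-3.\tag{A6}
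$$
For $i<j$, (A5) also gives $g_i\le g_i+g_j<g_{i-1}$, where $g_0=\infty$. The sum $g_i+g_j$ therefore determines $i$, and then $j$. Different pairs thus have different largest margins. Pairs with equal $|\gamma_{ij}|$ have the same magnitude law, so (C2) follows.

*Step 4. The extremal systems.* If $K=2^n-3$, equality holds throughout (A6). This forces $\rho_1=0$ and $g_i=2^{n-i}-1$. In particular, $\rho_2=2^{n-2}$ and $\rho_n=2^{n-1}-1$.

Shift the ratings so that $R_1=0$, and rescale so that $w_1=1$. Since $(j,1)$ is lossless, $R_j=\epsilon_jM_j$, where $M_j=|R_j|$ is independent of $\epsilon_j$ and $\epsilon_j$ has odds $w_j$. For $n=2$, we have $M_2=1$, which is (2).

Let $n\ge3$. The $M_j$ are independent and tie-free, and Lemma A2 gives
$$
u_j\,\mathbb P(M_i-M_j=k)=u_i\,\mathbb P(M_i-M_j=-k)\qquad(k\ge1).
$$
The $u_j$ are nonzero, so they have a common sign. Hence item 1 has the smallest or the largest weight, and the $M_j$ are lossless with weights $|u_j|$.

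By the proof of Theorem 1, the supports of the $M_j$ have a common midpoint $b$. It satisfies
$$
b\le\max M_2=2^{n-2},\qquad 2b=\min M_n+\max M_n\ge2^{n-1}.
$$
So $b=2^{n-2}$. The ratings $R_j'=M_j-b$ have midpoint zero and largest margin $\rho_n+\rho_{n-1}-2b=2^{n-1}-3$.

Apart from the deduction of (C2), Steps 2 to 4 use only that the ratings are independent, tie-free and lossless with distinct weights. We may therefore apply induction to $R_2',\ldots,R_n'$, which shows that the system arises from (2).

There are two choices at each of the $n-1$ stages. The choices can be recovered from the law, by locating the constant rating and then taking absolute values. This gives exactly $2^{n-1}$ systems. ∎

**Proof of Theorem 5.** Assume (1), with ratings on $\{0,\ldots,m\}$. Let $U$ be independent and uniform on $[m]$, and put $\mathcal A=\{i:R_i\ge U\}$. Then
$$
\mathbb P(i\in\mathcal A,\,j\notin\mathcal A)=m^{-1}\sum_{k\ge1}k\,p_{ij}(k),
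$$
and losslessness gives (2).

Given (2), let $X$ have the prescribed magnitude law and be independent of $\mathcal A$. The ratings $R_i=X\,\mathbb I(i\in\mathcal A)$ give (3). Clearly (3) implies (1).

The displayed link is odd and strictly increasing. It grows quadratically, so it is nonlinear. Put $Q_i=\theta_i+Z_i$ with i.i.d. standard normal $Z_i$. Draw $(\boldsymbol Q,U)$ from the product of the law of $\boldsymbol Q$ and Lebesgue measure, restricted to $\min_i Q_i<U<\max_i Q_i$ and normalized. For $\mathcal A=\{i:Q_i>U\}$, the probability that $i\in\mathcal A$ and $j\notin\mathcal A$ is proportional to $\mathbb E(\gamma_{ij}+Z-Z')_+$. This gives (2). ∎

**Proof of Theorem 6.** Let $\Omega$ be the set of vectors in $\{0,\ldots,K\}^n$ with distinct entries. Let $\mathcal M$ be the linear map that sends a signed measure on $\Omega$ to the family of its images under $\boldsymbol x\mapsto x_i-x_j$, $i<j$.

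*Step 1. Linear relations.* Suppose that functions $f_{ij}$ on $\Upsilon(K)$ satisfy
$$
\sum_{i<j}f_{ij}(x_i-x_j)=0\qquad(\boldsymbol x\in\Omega).\tag{A7}
$$
Fix a pair, write $f=f_{ij}$, and take distinct $a,b,c,d\in\{0,\ldots,K\}$. Since $K+1\ge n+2$, the other $n-2$ items can be placed away from these four values. The alternating sum of (A7) over $x_i\in\{a,b\}$ and $x_j\in\{c,d\}$ gives
$$
f(a-c)-f(b-c)=f(a-d)-f(b-d).
$$
Taking $a=b+1$ shows that $f(k+1)-f(k)$ is constant on $\{b-K,\ldots,b\}\setminus\{-1,0\}$ for each $0\le b<K$. Consecutive sets of this form intersect because $K\ge3$. Thus $f$ is affine, with the same slope, on the positive and on the negative levels.

Taking $(a,b,c,d)=(2,0,1,3)$ gives $f(1)-f(-1)=f(-1)-f(-3)$, so the two intercepts agree. Each $f_{ij}$ is therefore affine. Any one coordinate can be changed alone within $\Omega$, so the affine identity (A7) extends to all of $\mathbb R^n$.

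*Step 2. The range of $\mathcal M$.* Let $P_{ij}$ be probability laws on $\Upsilon(K)$ with means of the form $\mu_i-\mu_j$. For any family satisfying (A7), Step 1 gives
$$
\sum_{i<j}\int f_{ij}\,dP_{ij}=\sum_{i<j}f_{ij}(\mu_i-\mu_j)=0.
$$
Hence $(P_{ij})$ lies in the range of $\mathcal M$.

The uniform law on $\Omega$ has positive masses and gives each pair the law $P^0(k)\propto K+1-|k|$. Applying a linear right inverse of $\mathcal M$ to $(P_{ij}-P^0)$ shows that, if all $P_{ij}$ are close enough to $P^0$, they come from a positive measure on $\Omega$. This measure necessarily has total mass one.

*Step 3. Choice of pattern.* Let
$$
\psi_\gamma(k)=\log(K+1-|k|)+\beta(\gamma)|k|.
$$
The mean magnitude is a smooth function of $\beta$ with positive derivative. Call its value at $\beta=0$ $\bar x$. For small $\gamma\ne0$, choose the even function $\beta(\gamma)$ so that
$$
\mathbb EX_\gamma=\bar x\,\frac{\phi'(0)\gamma}{\tanh\phi(\gamma)},
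$$
and put $\beta=0$ elsewhere. Then $G(\phi,\psi_\gamma,\gamma,K)$ has mean $\bar x\phi'(0)\gamma$ for small $\gamma$, and it tends to $P^0$ as $\gamma\to0$. Step 2 applies with $\mu_i=\bar x\phi'(0)\theta_i$. ∎

The last proof uses the following classical result.

**Theorem A1 (Lukacs, 1970, Theorem 7.1.1).** *A characteristic function that is analytic near the origin extends analytically to a horizontal strip containing the real axis. If the maximal such strip has a boundary line, the purely imaginary point of that line is a singularity.*

**Proof of Theorem 7.** *Step 1. A metric.* For any ratings, $d(i,j)=\mathbb E|R_i-R_j|$ satisfies the triangle inequality and the negative type inequality
$$
\sum_{i,j}b_ib_j\,d(i,j)\le0\qquad\text{whenever }\sum_ib_i=0.\tag{A8}
$$
Indeed, the left side equals $-2\int\mathbb E\{\sum_ib_i\mathbb I(R_i>u)\}^2du$.

Fix a spacing $h\le1$ as in the hypothesis, and fix $n$. Along an approximating sequence,
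$$
\frac{\mathbb E(R_j-R_i)}{\mathbb E|R_j-R_i|}\to t((j-i)h).
$$
Divide all distances and mean differences by the largest distance, and pass to a convergent subsequence. Let $e_i\ge0$ be the limit of the normalized $\mathbb E(R_{i+1}-R_i)$. The limiting distance is
$$
d_e(i,j)=\frac{e_i+\cdots+e_{j-1}}{t((j-i)h)}\quad(i<j),\qquad d_e(i,i)=0.
$$
It is not identically zero, and it satisfies (A8) and the triangle inequality.

The triangle inequalities on $i,i+1,i+2$ give $|e_{i+1}-e_i|/t(h)\le(e_i+e_{i+1})/t(2h)$. Equivalently,
$$
C(h)^{-1}e_i\le e_{i+1}\le C(h)e_i,\qquad C(h)=\frac{t(2h)+t(h)}{t(2h)-t(h)}.\tag{A9}
$$
In particular, every $e_i$ is positive.

*Step 2. A fixed point.* Let $\mathcal S$ be the set of positive sequences $(e_i)_{i\in\mathbb Z}$ with $e_0=1$ for which $d_e$ satisfies the triangle inequality and (A8) on every finite set. These inequalities are linear in $e$, and (A9) confines $e_i$ to $[C(h)^{-|i|},C(h)^{|i|}]$. Hence $\mathcal S$ is convex and compact in $\mathbb R^{\mathbb Z}$. It is nonempty, by Step 1 applied to the items $-N,\ldots,N$ and a diagonal argument.

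The map $(e_i)\mapsto(e_{i+1}/e_1)$ is continuous from $\mathcal S$ to itself. By the Schauder–Tychonoff theorem it has a fixed point, which must have the form $e_i=\exp(2c_hhi)$ for some real $c_h$. Summing the geometric series shows that, up to a positive constant,
$$
d_e(i,j)=\exp\{c_hh(i+j)\}\,D_{c_h}((i-j)h)\qquad(i\ne j).\tag{A10}
$$
The argument for (A9) also applies on the subgrid of spacing $g=\lceil1/h\rceil h\in[1,2]$. It gives
$$
\exp(2|c_h|)\le\max_{1\le g\le2}C(g)<\infty.
$$
We can therefore let $h\to0$ along a sequence on which $c_h$ converges to some $c$.

*Step 3. Positive definiteness.* Let $f$ be real, smooth and compactly supported. Apply (A8) to (A10) with $b_i=f((i+1)h)-f(ih)$. Since $D_c(\gamma)$ is jointly continuous, including the diagonal terms of (A10) changes the sum by $O(h)$. The Riemann sums converge, and we obtain
$$
\iint f'(x)f'(y)\,e^{c(x+y)}D_c(x-y)\,dx\,dy\le0.
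$$
Put $\kappa=D_c''-c^2D_c$, which is even and continuous. We have
$$
\partial_x\partial_y\{e^{c(x+y)}D_c(x-y)\}=-e^{c(x+y)}\kappa(x-y).
$$
Integration by parts gives $\iint u(x)u(y)\kappa(x-y)\,dx\,dy\ge0$ for $u(x)=e^{cx}f(x)$. As $u$ is an arbitrary real test function, $\kappa$ is positive definite. This proves (1).

*Step 4. The TM link.* Here
$$
t(z)=2\Phi(z)-1=\sqrt{2/\pi}\int_0^ze^{-s^2/2}\,ds
$$
is entire of order two. Its only zero on the real or imaginary axis is a simple zero at the origin.

It has another zero $\zeta$. Otherwise, Hadamard's factorization theorem would make the even function $t(z)/z$ equal to $\alpha e^{\beta z^2}$, contradicting $t(x)\to1$ as $x\to+\infty$.

For real $c$, the zeros of $\sinh(cz)/c$ lie on the imaginary axis. Thus $D_c$ is meromorphic, is holomorphic near both axes, and has a pole at $\zeta$. The same holds for $\kappa$, since differentiation raises the order of a pole.

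If $\kappa$ were positive definite, then $\kappa(0)>0$, and $\kappa/\kappa(0)$ would be a characteristic function by Bochner's theorem. Its strip of analyticity cannot contain $\zeta$. By Theorem A1 it would have a singularity on the imaginary axis, which is a contradiction.

By (1), approximation therefore fails at some $n$ for each sufficiently small $h$. It then fails for every larger $n$, by restriction to consecutive items. ∎

## A.3 Proof of Lemmas

**Proof of Lemma 1.** The Markov chain $x\mapsto\xi(V-x)_+$ on the finite set $\{0,\ldots,m\}$ has a stationary law $a$. Each step goes to $0$ with probability at least $1-w$, so $a(0)>0$. For $k\ge1$, stationarity reads
$$
a(k)=w\sum_x\mathbb P(V=k+x)\,a(x).\qquad∎
$$

**Lemma A1.** *Let $n\ge3$, and let independent ratings satisfy $\max(R_i-R_j)=K$ for all $i\ne j$. After a common shift, every rating has minimum $0$ and maximum $m=K$. Put*
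$$
w_i=\frac{a_i(K)}{a_i(0)},\qquad H_{ij}(z)=\sum_{k=1}^K\frac{p_{ij}(k)}{p_{ij}(K)}z^{K-k}.
$$
*Then, for distinct indices,*
$$
\frac{p_{ij}(K)}{p_{ij}(-K)}=\frac{w_i}{w_j},\qquad H_{ij}\equiv\frac{A_i^*}{a_i(K)}\cdot\frac{A_j}{a_j(0)},\qquad H_{ij}H_{i'j'}\equiv H_{ij'}H_{i'j}.
$$

**Proof of Lemma A1.** By independence, $\max R_i-\min R_j=K$ for all $i\ne j$. Comparing any two items with a third shows that all maxima agree and all minima agree. After the shift, $p_{ij}(K)=a_i(K)a_j(0)$, which gives the first identity. The second follows from (A1), and the third follows from the second. ∎

**Lemma A2.** *Let $M_i,M_j$ be positive integer-valued variables, and let $\epsilon_i,\epsilon_j$ be signs with odds $w_i,w_j$, all four independent. Put $u_l=w_l-1/w_l$ for $l\in\{i,j\}$. The pair $(\epsilon_iM_i,\epsilon_jM_j)$ is lossless with odds $w_i/w_j$ if and only if*
$$
u_j\,\mathbb P(M_i-M_j=k)=u_i\,\mathbb P(M_i-M_j=-k)\quad\text{for all }k\ge1.
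$$

**Proof of Lemma A2.** Write $P(k)=\mathbb P(M_i-M_j=k)$, $Q(k)=\mathbb P(M_i+M_j=k)$ and $\Lambda=(1+w_i)(1+w_j)$. Conditioning on the signs gives, for $k\ge1$,
$$
\begin{aligned}
\Lambda\,p_{ij}(k)&=w_iw_jP(k)+P(-k)+w_iQ(k),\\
\Lambda\,p_{ij}(-k)&=w_iw_jP(-k)+P(k)+w_jQ(k).
\end{aligned}
$$
Therefore
$$
\Lambda\{w_jp_{ij}(k)-w_ip_{ij}(-k)\}=w_iw_j\{u_jP(k)-u_iP(-k)\},
$$
and one side vanishes exactly when the other does. ∎
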